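# Sign-Preserving Reallocation Effects for Causal Inference with Compositional Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Wang (2026) project the average potential outcome of an $L$-part compositional treatment onto linear functions and report a table of pairwise and one-versus-rest reallocation effects. We ask which treatment distributions guarantee that this table has the right signs for every response surface, and how dispersed such a distribution can be. Let $\chi$ be the largest coefficient of variation of a share. Elliptical distributions, the classical solution, require $\chi^2\le 1/(L-1)$. We show that the largest attainable value is $\chi^2=(1+o(1))/(2\log L)$, and that an explicit distribution built from the Shapley kernel attains it asymptotically. As an experimental design, this distribution has a least-squares noise variance smaller than that of the best elliptical design by a factor asymptotic to $L/(2\log L)$. The upper bound rests on a rigidity theorem. Once $\chi^2>8/(L-1)$, correct pairwise signs confine the covariance matrix to three explicit families, and correct signs for the whole table force it to be isotropic.

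## 1 Introduction

A day divided among activities, a diet divided among nutrients and a budget divided among assets are all treatments that lie on a simplex. One share can grow only at the expense of others, so effects are reported for reallocations. They are usually read off as contrasts of linear regression coefficients, as in isotemporal substitution (Mekary et al., 2009) and relative-shift regression (Li et al., 2023).

Kim and Wang (2026) remove the assumption that the response is linear. They define the coefficients by projection and estimate them at the $\sqrt n$ rate by kernel balancing. Their table has an entry for each transfer between two components, and a final column for transfers to one component taken equally from all the others. For a nonlinear response, the least one can ask of an entry is that it have the right sign when the reallocation helps at every composition. Whether it does depends only on the distribution under which the projection is taken. That distribution can be chosen, by design or by reweighting, so it is natural to ask which choices work.

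Existing results cover two extremes. For a single coefficient, sign preservation is governed by linearity of a conditional expectation (Yitzhaki, 1996; Angrist and Krueger, 1999; Blandhol et al., 2022; Kolesár and Plagborg-Møller, 2025; Kunievsky, 2025). Goldsmith-Pinkham et al. (2024) study the related contamination among several treatments. For all contrasts at once, the required linearity characterizes elliptical distributions (Hardin, 1982; Eaton, 1986), and an ellipsoid occupies very little of a simplex. One can instead give up the common coefficient vector and define a separate derivative effect for each direction (Hines et al., 2023; Lundborg and Pfister, 2023).

In this paper, we treat the finite set of directions in the reallocation table. We construct a distribution that preserves all of its signs and, for large $L$, is far more dispersed than any elliptical one. We then prove that its dispersion is asymptotically optimal, including the constant. Along the way we determine which covariance matrices are compatible with correct signs once the shares vary appreciably.

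Several ingredients are borrowed. The weights in the construction come from the least-squares characterization of the Shapley value (Charnes et al., 1988; Lundberg and Lee, 2017). In the isotropic case, the one-versus-rest condition is the harness equation of Hammersley (1967) on a complete graph. The moment polynomials in the rigidity proof are quasi-invariants in the sense of Chalykh and Veselov (1990) and Feigin and Veselov (2003). Those authors study particular configurations of hyperplanes. Here the inner product is unknown, and the task is to determine it.

Section 2 gives the setup, and Section 3 constructs the distribution. Section 4 contains the rigidity and optimality results, and Section 5 gives a numerical comparison. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Causal Framework and Reallocation Effects

Let $\mathcal A=\{a\in\mathbb R^L:a\ge0,\ \mathbf 1^\top a=1\}$ with $L\ge3$, and let $\mu(a)=\mathbb E[Y(a)]$ be the average potential outcome. Let $A\in\mathcal A$ follow the *target distribution*. In Kim and Wang (2026) this is the marginal distribution of the observed treatment. It may also be an experimental design, or a distribution with density $q$ reached through the weights $q(a)/\varphi_{A\mid X}(a\mid x)$, where $\varphi_{A\mid X}$ is the treatment density given covariates. We impose one condition throughout, which they also impose.

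**Assumption 1 (Nondegeneracy).** The matrix $\Sigma=\mathbb E[AA^\top]$ is positive definite.

The estimand is $\beta^*=\Sigma^{-1}\mathbb E[A\mu(A)]$. A *reallocation* is a nonzero vector $v$ with $\mathbf 1^\top v=0$, and its reported effect per unit is $v^\top\beta^*$. The *table* consists of the pairwise reallocations $e_i-e_j$ and the one-versus-rest reallocations
$$u_i=e_i-\frac1{L-1}\sum_{j\ne i}e_j .$$

**Definition 1.** A reallocation $v$ is *sign-preserving* if $v^\top\beta^*\ge0$ for every $\mu\in C^1(\mathcal A)$ whose directional derivative satisfies $D_v\mu\ge0$ on $\mathcal A$. The table is sign-preserving if all its entries are.

Write $\theta=\mathbb E[A]$, $Z=A-\theta$ and $C=\operatorname{Cov}(A)$. By Assumption 1, every $\theta_i$ is positive and the kernel of $C$ consists of the constant vectors. We call $C$ *isotropic* if it is a multiple of $I-\mathbf 1\mathbf 1^\top/L$. Dispersion is measured by
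$$\chi^2=\max_i \operatorname{Var}(A_i)/\theta_i^2 .$$
We also write $H_k=\sum_{j\le k}1/j$ and $\bar f=\mathbf 1^\top f/L$. Powers of vectors are taken coordinatewise.

### 2.2 A Criterion for a Single Reallocation

Put $g_v=\Sigma^{-1}v$. Since $\Sigma\mathbf 1=\theta$, we have $g_v^\top\theta=0$, and hence
$$Cg_v=v,\qquad v^\top\beta^*=\mathbb E[(g_v^\top Z)\,\mu(A)].\tag{1}$$
Both identities remain true when a constant vector is added to $g_v$, and we use this freedom below. On sum-zero vectors, define $\Pi_vz=z-v\,(g_v^\top z)/(g_v^\top v)$. The next result is the known single-coefficient criterion, in the form we need.

**Proposition 1.** *The following are equivalent.*

1. *$v$ is sign-preserving.*
2. *$\mathbb E[g^\top Z\mid A \bmod \mathbb Rv]=0$ for some nonconstant vector $g$.*
3. *$\mathbb E[Z\mid\Pi_vZ]=\Pi_vZ$.*
4. *There is a probability measure $\omega_v$ on $\mathcal A$ with $v^\top\beta^*=\int D_v\mu\,d\omega_v$ for all $\mu\in C^1(\mathcal A)$.*

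Condition 2 holds whenever the distribution is invariant under an affine reflection along $v$. Thus exchangeable distributions preserve all pairwise signs, and elliptical distributions preserve all signs.

Exchangeability does not protect the last column. Let $A$ be uniform on the triangle and take
$$\mu(a)=a_1+5(a_2-a_3)^2 .$$
Then $D_{u_1}\mu=1$ everywhere. On the other hand, $R=1-A_1$ is $\mathrm{Beta}(2,1)$ and $\mathbb E[(A_2-A_3)^2\mid A_1]=R^2/3$. By (1),
$$u_1^\top\beta^*=\frac{\operatorname{Cov}(A_1,\mu(A))}{\operatorname{Var}(A_1)}=1-\frac53\cdot\frac{\operatorname{Cov}(R,R^2)}{\operatorname{Var}(R)}=1-\frac53\cdot\frac65=-1 .$$
The true effect is $+1$ at every composition, and any consistent estimator of the table entry converges to $-1$.

## 3 The Shapley Target Distribution

For $S\subseteq\{1,\dots,L\}$, define
$$a_S=\frac1L\Big(\mathbf 1+\sum_{i\in S}u_i\Big).$$
This composition starts from equal shares and applies a one-versus-rest transfer of size $1/L$ to each member of $S$. The *Shapley distribution* is the law of $a_S$ when $S$ is a nonempty proper subset drawn with probability proportional to $(|S|-1)!\,(L-|S|-1)!$.

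**Theorem 1 (Sign Preservation under the Shapley Distribution).** *The Shapley distribution is supported in $\mathcal A$, satisfies Assumption 1 and has a sign-preserving table. Its one-versus-rest effects are*
$$u_i^\top\beta^*=\sum_{T\not\ni i}\frac{|T|!\,(L-1-|T|)!}{L!}\cdot\frac{\mu(a_T+u_i/L)-\mu(a_T)}{1/L},\tag{2}$$
*and its dispersion is*
$$\chi^2=\frac{L}{2(L-1)H_{L-1}} .$$

Each entry of the last column is therefore an average of effects of actual reallocations. Formula (2) is the Shapley value of the game $S\mapsto L\mu(a_S)$, and can be viewed as an instance of the identity of Charnes et al. (1988).

**Remark 1.** Discreteness is inessential. Let $Z'$ be independent of $Z$ and uniform on a small centered ellipsoid, with covariance proportional to $C$. Then $\theta+(1-\epsilon)Z+\epsilon Z'$ has a density on $\mathcal A$. By condition 2 it retains every sign-preserving reallocation, and its dispersion tends to that of $A$ as $\epsilon\to0$.

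## 4 Theoretical Properties

We now show that no distribution does substantially better.

### 4.1 Obstructions from Support and Skewness

**Theorem 2 (Failure of Non-Pairwise Effects).** *Let $v$ be a sign-preserving reallocation with at least three nonzero entries.*

*(a) The support of $A$ does not contain all vertices of $\mathcal A$.*

*(b) If all pairwise reallocations are also sign-preserving, then all third central moments of $A$ vanish, and $\chi\le1$.*

In particular, under a distribution with full support, no entry of the last column is sign-preserving. A single skewed share already rules out a sign-preserving table.

### 4.2 Rigidity of the Covariance Matrix

Consider the following covariance structures, up to relabeling of the components.

- **(D)** $C=c\,(\operatorname{diag}\lambda-\lambda\lambda^\top)$ for some $c\in\mathbb R$ and $\lambda\in\mathbb R^L$ with $\mathbf 1^\top\lambda=1$.
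- **(S)** $A_2,\dots,A_L$ are uncorrelated.
- **(T)** $A_1-A_2,A_3,\dots,A_L$ are uncorrelated.

Each family has at most $L$ parameters, whereas a general $C$ has $L(L-1)/2$.

**Theorem 3 (Covariance Rigidity).** *Let $L\ge4$.*

*(a) Every mean and covariance with $\chi^2\le1/(L-1)$ are attained by an elliptical distribution on $\mathcal A$, under which all reallocations are sign-preserving. No elliptical distribution on $\mathcal A$ has larger $\chi^2$.*

*(b) Suppose all pairwise reallocations are sign-preserving. If $\chi^2>8/(L-1)$, or if some third central moment is nonzero, then $C$ has structure (D), (S) or (T).*

*(c) If the table is sign-preserving and $\chi^2>8/(L-1)$, then $C$ is isotropic.*

By (a), the threshold in (b) and (c) is optimal up to the factor 8.

All three families in (b) occur with $\chi\ge1$. Dirichlet distributions give (D), with $g=e_i/\theta_i-e_j/\theta_j$ in condition 2. For the others, let the $\epsilon_i$ be independent random signs. For (S), put $A_i=(1+\epsilon_i)/(2L)$ for $i\ge2$. For (T), use the same formula for $i\ge3$ and put $A_1-A_2=\epsilon_2/(2L)$. In both cases every pairwise reallocation is the direction of a reflection symmetry of the cube of signs.

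### 4.3 Optimal Dispersion and Precision

Let $\chi_L^2$ be the supremum of $\chi^2$ over all distributions with a sign-preserving table.

**Theorem 4 (Sharp Dispersion Bound).** *For $L\ge4$ and every integer $t$ with $2\le t\le L/2$,*
$$\frac{L}{2(L-1)H_{L-1}}\ \le\ \chi_L^2\ \le\ \max\left\{\frac8{L-1},\ \Big(\frac{t+1}{t-1}\Big)^2\frac1{2(H_{L-t}-H_{t-1})}\right\}.$$
*Consequently,*
$$\chi_L^2=\frac{1+O(\log\log L/\log L)}{2\log L}.$$

Dispersion limits precision. In a randomized experiment with $n$ units and noise variance $\sigma^2$, the noise contributes $\sigma^2v^\top\Sigma^{-1}v/n$ to the asymptotic variance of the least-squares estimate of $v^\top\beta^*$. Define the average over pairwise effects,
$$\mathcal V=\binom L2^{-1}\sum_{i<j}(e_i-e_j)^\top\Sigma^{-1}(e_i-e_j).$$

**Corollary 1 (Price of Correct Signs).** *The infimum of $\mathcal V$ over designs with a sign-preserving table is $(4+o(1))L^2\log L$. The Shapley distribution has $\mathcal V=4(L-1)^2H_{L-1}$. The best elliptical design has $\mathcal V=2L(L-1)^2$, and the uniform design has $\mathcal V=2L(L+1)$.*

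Relative to the uniform design, correct signs therefore cost a factor asymptotic to $2\log L$. The elliptical solution costs a factor asymptotic to $L$.

## 5 Numerical Comparison and Discussion

Table 1 evaluates the closed forms above.

**Table 1.** Dispersion, and $\mathcal V$ relative to the uniform design.

| $L$ | $\chi^2$, best elliptical | $\chi^2$, Shapley | Relative $\mathcal V$, best elliptical | Relative $\mathcal V$, Shapley |
|---|---|---|---|---|
| 3 | 0.500 | 0.500 | 1.00 | 1.00 |
| 6 | 0.200 | 0.263 | 3.57 | 2.72 |
| 20 | 0.053 | 0.148 | 17.2 | 6.10 |
| 100 | 0.010 | 0.098 | 97.0 | 10.0 |
| 1000 | 0.001 | 0.067 | 997 | 14.9 |

The two parts of the table behave differently. Pairwise signs can be secured by any Dirichlet target, however dispersed. Adding the last column forces every coefficient of variation to tend to zero as $L$ grows.

The optimality of the Shapley distribution is asymptotic, and we do not determine $\chi_L^2$ for fixed $L$. For $L=3$, the uniform distribution on the permutations of $(2/3,1/3,0)$ has all six required reflection symmetries and has $\chi^2=2/3$. Theorems 1–4 concern the estimand and so apply to observational studies as well. The variance comparison concerns experiments, since the variance of a reweighted estimator also depends on overlap.

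## Appendix A. Proofs of Main Results

### Proof of Proposition 1

$(1\Rightarrow2)$. Apply Definition 1 to $\pm\mu$, where $\mu$ is any polynomial invariant along $v$. By (1), $\mathbb E[(g_v^\top Z)\mu(A)]=0$. The Weierstrass theorem gives condition 2 with $g=g_v$.

$(2\Rightarrow3)$. We have $f^\top Cg=0$ for all $f\perp v$. Thus $Cg$ is a nonzero multiple of $v$, and $g^\top Z$ is a nonzero multiple of $g_v^\top Z$. Condition 3 follows because $\Pi_vZ$ and $A\bmod\mathbb Rv$ determine each other.

$(3\Rightarrow4)$. Put $T=g_v^\top Z/g_v^\top v$ and $A^\circ=A-Tv=\mathbb E[A\mid\Pi_vZ]\in\mathcal A$. Since $\mathbb E[T\mu(A^\circ)]=0$,
$$v^\top\beta^*=(g_v^\top v)\,\mathbb E\Big[T^2\int_0^1D_v\mu(A^\circ+sTv)\,ds\Big].$$
The weights are nonnegative, and their total is $(g_v^\top v)\mathbb E[T^2]=1$.

The implication $4\Rightarrow1$ is immediate. ∎

Let $K$ be the closed convex hull of the support of $Z$. Condition 3 gives $\Pi_vZ\in K$ almost surely. By continuity and linearity,
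$$\Pi_vK\subseteq K\quad\text{for every sign-preserving }v.\tag{3}$$

### Proof of Theorem 1

The $i$th coordinate of $a_S$ is
$$\frac1L+\frac{1\{i\in S\}-|S|/L}{L-1}\ \ge\ 0 .$$
The points $a_{\{i\}}$ are affinely independent, so Assumption 1 holds. The law is exchangeable. Hence $\theta=\mathbf 1/L$, the matrix $C$ is isotropic, and pairwise signs are preserved.

By isotropy, $g_{u_i}^\top Z$ is a positive multiple of $L\,1\{i\in S\}-|S|$. Fix $T\not\ni i$ with $|T|=j$. Up to a common positive factor, the coefficient in (1) of $\mu(a_{T\cup\{i\}})$ is
$$j!\,(L-j-2)!\,(L-j-1)=j!\,(L-1-j)!\qquad(j\le L-2),$$
and that of $\mu(a_T)$ is
$$-(j-1)!\,(L-j-1)!\,j=-j!\,(L-1-j)!\qquad(j\ge1).$$
The two terms missing from these ranges cancel each other, because $a_\emptyset=a_{\{1,\dots,L\}}$. This proves (2) up to a constant factor, and taking $\mu$ linear shows that the factor is one. By (2), each $u_i$ is sign-preserving.

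Finally, $\mathbb P(|S|=k)=L/\{2H_{L-1}k(L-k)\}$ for $1\le k\le L-1$. Therefore
$$\chi^2=\frac{\mathbb E[|S|(L-|S|)]}{(L-1)^2}=\frac L{2(L-1)H_{L-1}}.\qquad∎$$

### Moment polynomials

Let $P$ be a homogeneous polynomial of degree $d$ on $\mathbb R^L$ with $P(f+c\mathbf 1)=P(f)$ for all $c$. We use three terms.

- $P$ is *$v$-flat* if $D_{g_v}P(f)=0$ whenever $v^\top f=0$.
- $P$ is *admissible* if it is $v$-flat for every pairwise $v$.
- $P$ is *radial* if $P(f)=c\,(f^\top Cf)^{d/2}$, with $c=0$ for odd $d$.

By (1), radial polynomials are $v$-flat for every $v$. If $v$ is sign-preserving, then every moment polynomial $P_d(f)=\mathbb E[(f^\top Z)^d]$ is $v$-flat. Indeed,
$$D_{g_v}P_d(f)=d\,\mathbb E[(g_v^\top Z)(f^\top Z)^{d-1}],$$
and $f^\top Z=f^\top\Pi_vZ$ when $v^\top f=0$.

### Proof of Theorem 2

(a) Suppose all vertices lie in the support. By (3), $e_k-t_kv\in\mathcal A$ for every $k$, where $t_k=g_v^\top(e_k-\theta)/g_v^\top v$. Since $\sum_k\theta_kt_k=0$ and $\sum_kv_kt_k=1$, there are indices with $t_i>0>t_j$. The first inequality forces $v_x\le0$ for $x\ne i$, and the second forces $v_x\ge0$ for $x\ne j$. So $v$ is supported on $\{i,j\}$, a contradiction.

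(b) Apply Lemma 1 to $P_3$, so that $q_2$ is a constant. When $v^\top f=0$, flatness gives
$$0=v^\top Q(f)=q_2\sum_xv_xf_x^2 .$$
A quadratic form that vanishes on a hyperplane has rank at most two, so $q_2=0$. By Lemma 1, $P_3$ is radial and hence zero. It follows that
$$0\le\mathbb E[(Z_i+\theta_i)(Z_i-\theta_i)^2]=\theta_i^3-\theta_i\operatorname{Var}(A_i),$$
which gives $\chi\le1$. ∎

### Proof of Theorem 3

Put $m=L-1$ and $\tilde Z=(C^+)^{1/2}Z$, where $C^+$ is the pseudoinverse. Then $\mathbb E\|\tilde Z\|^2=m$.

(a) Let $U$ be uniform on the unit sphere of $\mathbf 1^\perp$. The vector $\theta+\sqrt m\,C^{1/2}U$ has mean $\theta$ and covariance $C$. It lies in $\mathcal A$ when $mC_{ii}\le\theta_i^2$ for all $i$. Conversely, for an elliptical law the support of $\tilde Z$ contains a sphere of radius at least $\sqrt m$. Nonnegativity of $A_i$ then gives $mC_{ii}\le\theta_i^2$.

(b), (c) By Lemmas 3 and 4, it suffices to find a non-radial $P_d$ with $3d-5\le L$. If a third central moment is nonzero, take $d=3$.

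Otherwise let $k=\lfloor(L+2)/6\rfloor\ge1$, so that $3(2k+1)-5\le L\le6k+3$. Suppose $P_d$ is radial for all $d\le2k+1$. Choose $i$ attaining $\chi$, and put $W=Z_i/\sqrt{C_{ii}}$ and $b=1/\chi$. Then $W\ge-b$, and the odd moments of $W$ vanish through order $2k+1$. Hence
$$0\le\mathbb E[(W+b)(W-b)^2W^{2k-2}]=b^3\,\mathbb E[W^{2k-2}]-b\,\mathbb E[W^{2k}].\tag{4}$$
For $j\le k$, radiality says that all unit projections of $\tilde Z$ have the same moment of order $2j$. Averaging over the sphere gives
$$\mathbb E[W^{2j}]=\mathbb E\|\tilde Z\|^{2j}\prod_{l=0}^{j-1}\frac{2l+1}{m+2l}.$$
Also $\mathbb E\|\tilde Z\|^{2k}\ge m\,\mathbb E\|\tilde Z\|^{2k-2}$, by Chebyshev's association inequality. Substituting into (4),
$$m\chi^2\le\frac{m+2k-2}{2k-1}\le\frac{8k}{2k-1}\le8,$$
contrary to the hypothesis. ∎

### Proof of Theorem 4

The lower bound is Theorem 1. For the upper bound, Theorem 3(c) allows us to assume that $C=s^2(I-\mathbf 1\mathbf 1^\top/L)$. Relabel so that $b=\theta_1$ is the smallest mean. Then $\chi^2\le s^2/b^2$, and $z_1\ge-b$ on $K$.

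*Step 1: an identity for the gaps.* Let $Z_{(1)}\le\dots\le Z_{(L)}$ be the ordered coordinates. For $1\le k\le L-1$, put
$$\gamma_k=Z_{(k+1)}-Z_{(k)},\qquad M_k=-\sum_{j\le k}Z_{(j)} .$$
Let $G_i$ be the $k$th smallest of $(Z_j)_{j\ne i}$ minus their average. This is a function of $A\bmod\mathbb Ru_i$, and $g_{u_i}^\top Z$ is proportional to $Z_i$. Hence $\mathbb E[Z_iG_i]=0$.

The average in $G_i$ equals $-Z_i/(L-1)$. The order statistic equals $Z_{(k+1)}$ if $i$ has rank at most $k$, and $Z_{(k)}$ otherwise, with ties broken arbitrarily. Therefore
$$\sum_iZ_iG_i=\frac{\|Z\|^2}{L-1}-\gamma_kM_k .$$
Taking expectations gives
$$\mathbb E[\gamma_kM_k]=s^2\qquad(1\le k\le L-1).\tag{5}$$

*Step 2: a bound on the trimmed range.* Let $\Delta$ be the average of the $t$ largest coordinates of $z\in K$ minus the average of the $t$ smallest. We claim that
$$\Delta\le b\,\frac{t+1}{t-1}.\tag{6}$$
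By (3) and isotropy, $K$ is invariant under the orthogonal projections of $\mathbf 1^\perp$ onto the hyperplanes $\{z_i=z_j\}$ and $\{z_i=0\}$. Cyclic products of finitely many orthogonal projections converge to the projection onto the intersection of their ranges (Halperin, 1962). So $K$ is invariant under projection onto any intersection of these hyperplanes.

Let $U$ and $B$ be disjoint sets indexing the top and bottom $t$ coordinates. Apply three such projections in turn.

1. Project onto the line spanned by $\mathbf 1_U-\mathbf 1_B$. The result is $\frac\Delta2(\mathbf 1_U-\mathbf 1_B)$.
2. Average the coordinates in $B\cup\{1\}$. Coordinate 1 is now at most $-\Delta/2+\Delta/(t+1)$, and those in $U\setminus\{1\}$ still equal $\Delta/2$.
3. Choose $U'\subseteq U\setminus\{1\}$ of size $t-1$, and project onto the sum-zero vectors supported on $U'\cup\{1\}$. Coordinate 1 is now at most $-\frac{t-1}t\cdot\frac t{t+1}\Delta$.

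The final point lies in $K$, so its first coordinate is at least $-b$. This proves (6).

*Step 3: summation.* The quantity $LM_k/\{k(L-k)\}$ is the average of the top $L-k$ coordinates minus the average of the bottom $k$. For $t\le k\le L-t$ it is at most $\Delta$. Moreover,
$$\sum_{k=t}^{L-t}\gamma_k=Z_{(L-t+1)}-Z_{(t)}\le\Delta .$$
Combining these facts with (5) and (6),
$$2(H_{L-t}-H_{t-1})\,s^2=\sum_{k=t}^{L-t}\frac{L\,\mathbb E[\gamma_kM_k]}{k(L-k)}\le\mathbb E[\Delta^2]\le b^2\Big(\frac{t+1}{t-1}\Big)^2 .$$
This is the upper bound. Taking $t=\lceil\log L\rceil$ gives the asymptotic formula. ∎

### Proof of Corollary 1

By (1), $v^\top\Sigma^{-1}v=v^\top C^+v$, so $\mathcal V=2\operatorname{tr}(C^+)/(L-1)$. The Cauchy–Schwarz inequality gives $C^+_{ii}C_{ii}\ge(1-1/L)^2$, and convexity gives $\sum_i\theta_i^{-2}\ge L^3$. Hence
$$\mathcal V\ge 2L(L-1)/\chi^2,$$
with equality when $\theta=\mathbf 1/L$ and $C$ is isotropic. The claims follow from Theorems 1, 3(a) and 4, and from $\chi^2=(L-1)/(L+1)$ for the uniform law. ∎

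## Appendix B. Auxiliary Lemmas

Write $F_{ij}=\{f:f_i=f_j\}$ and $g_{ij}=g_{e_i-e_j}$. For admissible $P$, put $Q=\Sigma^{-1}\nabla P$. Since $\nabla P$ sums to zero,
$$D_hP=h^\top CQ,\qquad D_{g_v}P=v^\top Q .$$
We repeatedly use the fact that a polynomial vanishing on more hyperplanes than its degree is zero. The representation in the first lemma is the standard description of vector fields tangent to the hyperplanes $F_{ij}$ (Saito, 1980).

**Lemma 1.** *Let $P$ be admissible of degree $d\ge1$. There are homogeneous polynomials $q_k$ of degree $d-1-k$ such that*
$$Q_x(f)=\phi_f(f_x)\ \text{ for all }x,\qquad\phi_f(t)=\sum_{k=0}^{d-1}q_k(f)t^k .$$
*Let $E$ be a subspace of dimension at least two modulo constants. If all $q_k$ with $k\ge2$ vanish on $E$, then $P$ agrees on $E$ with a radial polynomial.*

*Proof.* Admissibility says that $Q_i=Q_j$ on $F_{ij}$. Define $R_i^0=Q_i$ and $R_i^k=(R_i^{k-1}-R_k^{k-1})/(f_i-f_k)$ for $i>k$. By induction, $R_i^k$ is a homogeneous polynomial of degree $d-1-k$, and $R_i^k=R_j^k$ on $F_{ij}$ for $i,j>k$. In particular, $R_i^k=0$ for $k\ge d$. Newton's interpolation formula gives
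$$\phi_f(t)=\sum_{k=0}^{L-1}R_{k+1}^k\prod_{l\le k}(t-f_l).$$

Under the last hypothesis, $D_hP(f)=q_1(f)\,h^\top Cf$ on $E$. Thus $P$ is constant on each set $\{f\in E:f^\top Cf=r\}$, since these sets are connected. Homogeneity finishes the proof. ∎

A non-radial admissible polynomial therefore has $d\ge3$. In that case $L\ge3d-5$ implies both $L\ge2d-2$ and $L>d$.

**Lemma 2.** *Let $P$ be admissible and non-radial of degree $d$, with $L\ge3d-5$. For each $i\ne j$, all but at most $d-3$ of the numbers $(g_{ij})_x$, $x\ne i,j$, share one value. Add a constant to $g_{ij}$ so that this value is zero. This normalization does not depend on $P$, and on $F_{ij}$,*
$$D_{g_{ij}}q_k=0\quad(k\ge1),\tag{7}$$
$$(g_{ij})_x\{\phi_f'(f_x)-\phi_f'(f_i)\}=0\quad\text{for all }x.\tag{8}$$
*Moreover, $g_{ij}+g_{jk}=g_{ik}$, and the $g_{ij}$ span a hyperplane $N=\{f:\lambda^\top f=0\}$ with $\mathbf 1^\top\lambda=1$.*

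*Proof. Step 1: some $q_k$ with $k\ge2$ is not identically zero on $F_{ij}$.* Otherwise, by Lemma 1, subtracting a radial polynomial from $P$ leaves a nonzero admissible polynomial $\alpha^\nu R$. Here $\alpha(f)=f_i-f_j$, $\nu\ge1$, and $R$ is not identically zero on $F_{ij}$. Since $\alpha(g_{ij})>0$, flatness on $F_{ij}$ forces $\nu\ge2$.

For $x\ne i,j$, we have $\alpha(g_{ix})-\alpha(g_{jx})=\alpha(g_{ij})\ne0$. So one of the two terms is nonzero, say $\alpha(g_{ix})$. Flatness gives
$$\nu\,\alpha(g_{ix})R+\alpha\,D_{g_{ix}}R=0\quad\text{on }F_{ix},$$
so $R$ vanishes on $\{f_i=f_j=f_x\}$. As $x$ varies, these are $L-2$ distinct hyperplanes of $F_{ij}$. Hence $d\ge2+(L-2)=L$, a contradiction.

*Step 2: a consequence of the symmetry of the Hessian.* Let $g$ be any version of $g_{ij}$, and let $f\in F_{ij}$. For every $h$,
$$h^\top C\,D_gQ=D_hD_gP=D_h(Q_i-Q_j)=\phi_f'(f_i)(h_i-h_j)=\phi_f'(f_i)\,h^\top Cg .$$
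So $D_gQ-\phi_f'(f_i)g$ is a constant vector. Put $\psi_f(t)=\sum_kD_gq_k(f)\,t^k$, which has degree at most $d-2$ because $q_{d-1}$ is constant. Comparing coordinates $x$ and $i$,
$$\{\phi_f'(f_x)-\phi_f'(f_i)\}\,g_x+\psi_f(f_x)-\psi_f(f_i)=0 .\tag{9}$$
Dividing by $f_x-f_i$ gives
$$U_f(f_x)\,g_x+V_f(f_x)=0\qquad(x\ne i,j),\tag{10}$$
where $U_f$ and $V_f$ are polynomials in one variable of degree at most $d-3$. By Step 1, $U_f\ne0$ for generic $f\in F_{ij}$.

*Step 3: sparsity.* By (10), the matrix with rows $(g_xf_x^k,\ f_x^k)_{0\le k\le d-3}$, $x\ne i,j$, has a nontrivial kernel for generic $f$. Its maximal minors therefore vanish for all $f$.

Suppose there were $d-2$ disjoint pairs $\{x,y\}$ of these indices with $g_x\ne g_y$. Give each pair a common $f$-value, with distinct values for distinct pairs. Any kernel element $(U,V)$ would vanish at these $d-2$ points and so be zero. Hence no such pairs exist.

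Sort the $L-2$ numbers $g_x$ and pair the $l$th with the $(l+L-d)$th, for $1\le l\le d-2$. These pairs are disjoint because $L\ge2d-2$, so one of them has equal entries. Thus at least $L-d+1$ of the numbers coincide. They form a strict majority, which makes the normalization independent of $P$.

With this normalization, (10) gives $V_f$ at least $L-d+1>d-3$ roots for generic $f$. So $V_f=0$, and $\psi_f$ is constant in $t$. This is (7), and (9) then gives (8).

*Step 4: additivity.* The normalization gives $g_{ji}=-g_{ij}$. For distinct $i,j,k$, the vector $g_{ij}+g_{jk}-g_{ik}$ is constant. It vanishes at some index because $L-3>3(d-3)$, so it is zero. Hence the $L-1$ vectors $g_{iL}$ span $N$. Together with $\mathbf 1$ they span $\mathbb R^L$, so $N$ is a hyperplane not containing $\mathbf 1$. ∎

**Lemma 3.** *Under the hypotheses of Lemma 2, one of the following holds.*

*(I) $g_{ij}=r_ie_i-r_je_j$ for all $i\ne j$, and $C$ has structure (D) or (S).*

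*(II) After relabeling, $\lambda=(e_1+e_2)/2$, and for all $y\ge3$,*
$$g_{1y}=r_0(e_1-e_2)-r_ye_y,\qquad g_{2y}=r_0(e_2-e_1)-r_ye_y,$$
*with $r_y>0$. The matrix $C$ has structure (T).*

*Proof.* We may take $P$ of minimal degree among the non-radial admissible polynomials. For $k\ge1$, the polynomial $q_k(f-(\lambda^\top f)\mathbf 1)$ is admissible, by (7) and $\lambda^\top g_{ij}=0$. It has smaller degree and is therefore radial. Thus
$$q_k(f)=c_k\,(f^\top Cf)^{(d-1-k)/2}\quad\text{on }N.$$
By Lemma 1 with $E=N$, some $c_k$ with $k\ge2$ is nonzero.

Call $(\{i,j\},x)$ *exceptional* if $x\ne i,j$ and $(g_{ij})_x\ne0$. This requires $d\ge4$, and hence $L\ge7$. On $E=F_{ij}\cap N$, equation (8) becomes
$$\sum_{k\ge2}kc_k\,(f^\top Cf)^{(d-1-k)/2}\,(f_x^{k-1}-f_i^{k-1})=0 .$$
Since $\dim E\ge5$, we can move $f$ along a nonzero vector of $E$ whose coordinates $x$ and $i$ vanish. This varies $f^\top Cf$ and fixes $f_x$ and $f_i$, so each summand is zero.

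Hence $f_x^{k-1}=f_i^{k-1}$ on $E$ for some $k\ge2$, and so $f_x=f_i$ or $f_x=-f_i$ holds identically on $E$. The first is false at $e_x-\lambda_x\mathbf 1\in E$. Therefore $2\lambda^\top f=f_x+f_i$ on $F_{ij}$, which means
$$\lambda_x=\tfrac12,\qquad\lambda_i+\lambda_j=\tfrac12,\qquad\lambda_y=0\ \text{ for all other }y.\tag{11}$$

*Suppose there is no exceptional triple.* Each $g_{ij}$ is supported on $\{i,j\}$, and additivity gives $g_{ij}=r_ie_i-r_je_j$. Since $g_{ij}\in N$, the product $\lambda_ir_i=\rho$ does not depend on $i$.

If $\rho\ne0$, then $C=\rho^{-1}(\operatorname{diag}\lambda-\lambda\lambda^\top)$, because both matrices annihilate $\mathbf 1$ and send $g_{ij}$ to $e_i-e_j$. This is (D). If $\rho=0$, then some $r_k$ is zero. In that case $r_iCe_i=e_i-e_k$ for $i\ne k$, which is (S).

*Suppose there is an exceptional triple.* If both $\lambda_i$ and $\lambda_j$ were nonzero, (11) would make it the only one. Then $g_{ij}=g_{iy}-g_{jy}$, with $y\notin\{i,j,x\}$, would vanish at $x$, a contradiction. So $\lambda=(e_1+e_2)/2$ after relabeling.

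By (11), $g_{12}$ is supported on $\{1,2\}$. For $y,z\ge3$, the vector $g_{yz}$ is supported on $\{y,z\}$, and $g_{1y}$ on $\{1,2,y\}$. Additivity and membership in $N$ give
$$g_{1y}=r_0(e_1-e_2)-r_ye_y,\qquad g_{12}=w(e_1-e_2).$$
Computing $g_{12}^\top Cg_{1y}$ in both orders gives $w=2r_0$, and the formula for $g_{2y}$ follows. Finally,
$$r_yCe_y=C(g_{12}/2-g_{1y})=e_y-(e_1+e_2)/2 .$$
This gives $r_y>0$ and structure (T). ∎

**Lemma 4.** *Under the hypotheses of Lemma 2, suppose that $P$ is also $u_i$-flat for every $i$. Then $C$ is isotropic.*

*Proof.* Flatness along $u_i$ says that
$$\Psi(f)=\frac1L\sum_x\phi_f(f_x)-\phi_f(\bar f)=\sum_{k\ge2}q_k(f)\big(\overline{f^k}-\bar f^{\,k}\big)$$
vanishes on $\{f_i=\bar f\}$. There are $L>d-1$ such hyperplanes, so $\Psi=0$. Differentiating along $g_{ij}$ and using (7) and (8),
$$\bar g_{ij}\,\{\phi_f'(f_i)-\phi_f'(\bar f)\}=0\quad\text{on }F_{ij}.$$
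If every $\bar g_{ij}$ is zero, then $\lambda=\mathbf 1/L$. We are then in case (I) with all $r_i$ equal, so $C$ is isotropic. We show that the alternative is impossible.

By additivity, $\bar g_{ij}=0$ defines an equivalence relation on the indices. Suppose it has at least two classes. In case (I), take $i$ in a smallest class and let $J$ be the set of all other indices. In case (II), take either $i=1$ or $i=2$, and let $J=\{3,\dots,L\}$. In both cases $\bar g_{ij}\ne0$ for at least $L/2>d-2$ indices $j\in J$. Hence
$$\phi_f'(f_i)=\phi_f'(\bar f)\quad\text{for all }f.\tag{12}$$

Suppose first that $r_y$ is not constant on $J$. Then at least $|J|-1>d-3$ pairs in $J$ have $r_y\ne r_z$. Differentiate (12) along $g_{yz}=r_ye_y-r_ze_z$ and use (7). This gives $\phi_f''(\bar f)=0$ on each such $F_{yz}$, and so everywhere. Repeating the argument shows that all higher derivatives of $\phi_f$ vanish at $\bar f$. Then $\phi_f$ is affine and $P$ is radial, a contradiction.

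So $r_y=r$ on $J$. The numbers $a=(g_{iy})_i$ and $b=\bar g_{iy}\ne0$ then do not depend on $y\in J$. Differentiate (12) repeatedly along the $g_{iy}$. At each stage the resulting identity holds on $|J|>d-3$ hyperplanes, and so everywhere. We obtain $a^k\phi_f^{(k+1)}(f_i)=b^k\phi_f^{(k+1)}(\bar f)$ for all $k\ge0$, that is,
$$\phi_f'(f_i+at)=\phi_f'(\bar f+bt)\quad\text{for all }t.$$
For generic $f$, the polynomial $\phi_f'$ is nonconstant and $f_i\ne\bar f$. Leading coefficients give $a=\pm b$, and $a=b$ would make $\phi_f'$ periodic. So $a=-b$, and $\phi_f'$ is symmetric about $(f_i+\bar f)/2$.

In case (II) this holds for both $i=1$ and $i=2$. A nonconstant polynomial cannot have two centers of symmetry, so case (II) is excluded.

In case (I), $a=-b$ reads $r=(L+1)r_i$. Since $r_i+r=g_{iy}^\top Cg_{iy}>0$, all $r_x$ are positive. Thus $C$ has structure (D) with $\rho>0$ and $\lambda>0$. Also $\lambda^\top f=(f_i+\bar f)/2$, because this functional annihilates every $g_{iy}$ and equals one at $\mathbf 1$.

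On $N$ we therefore have $\bar f=-f_i$, and $\phi_f'$ is even, so $q_k=0$ for even $k\ge2$. Put $p_k=\lambda^\top f^k$. On $N$,
$$0=\Psi=2\sum_{k\ge3\text{ odd}}q_kp_k,\qquad dP=\rho^{-1}\sum_{k\text{ odd}}\frac{q_k}{k+1}\,dp_{k+1}.$$
Near a point of $N$ with distinct coordinates, $p_2,\dots,p_L$ are local coordinates on $N$, by the Vandermonde determinant. The second identity shows that $P$ does not depend on the odd-indexed coordinates. Neither do the $q_k$ with $k$ odd, since they are multiples of its partial derivatives. Differentiating the first identity with respect to $p_k$ now gives $q_k=0$ for odd $k\ge3$.

Thus all $q_k$ with $k\ge2$ vanish on an open subset of $N$, and hence on $N$. By Lemma 1, $P$ is radial, a contradiction. ∎
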